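\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\de}{\,\mathrm{d}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\title{The Critical Observation Time of\\ Ergodic Network Stochastic Differential Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how long a linear network SDE on an unknown directed graph must be observed before its edge weights can be estimated at the parametric rate. No sparsity is assumed. The answer is a sharp threshold at the \emph{critical time} $T_*$, the sum of the stationary variances of the nodes in units of the noise.
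There are two regimes. \textit{i) Above the critical time}: if $T\ge(1+\epsilon)T_*$, an estimator based on high-frequency data has mean squared error $O(1/T)$ for each of the $d^2$ drift coefficients. Thresholding it recovers every edge stronger than a multiple of $(\log T)^3/\sqrt T$, even in graphs with $d^2/(\log d)^6$ edges observed for a time of order $d$.
\textit{ii) Below the critical time}: if $T\le(1-\epsilon)T_*$ is allowed, every estimator misses the parametric rate by a power of $T$ in the worst case, even with a continuous record.
For networks with $d$ nodes and ergodicity margin $\lambda$, the transition occurs exactly at $d=2\lambda T$. The upper bound uses one scalar whitening filter, shared by all nodes, as an instrument. The lower bound uses time reversals of two-layer feed-forward networks.
\end{abstract}

\section{Introduction}

Network time series models attach a coordinate to each vertex of a graph and let it react to its neighbors. Examples are the network autoregression of \cite{nar} and the graph Ornstein--Uhlenbeck process of \cite{grou}. Iafrate and Iacus \cite{II} introduced network stochastic differential equations (N-SDE) on directed graphs, with separate parameters on every edge, and asked how the observation time $T$ has to scale with the size of the graph. Their basic example, which is also the type of model they fit to stock prices, is
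\begin{equation}\label{eq:nsde}
\de X^i_t=\Big(-\mu_iX^i_t+\sum_{j\in N_i}\beta_{ij}X^j_t\Big)\de t+\sigma_i\de W^i_t,\qquad i=1,\dots,d.
\end{equation}
Here $N_i$ is the set of parents of node $i$. Write $B=(\beta_{ij})$ and let $\|B\|$ be its largest singular value. The system is ergodic when the \emph{ergodicity margin} $\min_i\mu_i-\|B\|$ is positive. For a known edge set $E$, the squared error of the quasi-likelihood estimator is bounded in \cite{II} by a multiple of $(d+|E|)/T$. For an unknown graph, their adaptive Lasso starts from a fit of the complete graph, for which this bound requires $T\gg d^2$.

Much shorter records suffice under sparsity. Bento, Ibrahimi and Montanari \cite{BIM} recover a graph of in-degree $k$ and smallest weight $\beta_{\min}$ in time of order $k^2(k+\beta_{\min}^{-2})\log d$, under an incoherence condition. Rates for sparse drift matrices are obtained in \cite{GM,CMP,DS}. Without sparsity, least squares estimates a stable linear system with operator norm error of order $\sqrt{d/T}$; see \cite{SMTJR,JP,ZT} for the discrete-time theory. When $T$ is proportional to $d$, such a bound says nothing about an individual edge.

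The corresponding question for independent data has a natural boundary. A coefficient of a dense Gaussian regression with unknown design covariance is root-$n$ estimable while the dimension is at most a fixed fraction, less than one, of the sample size. Chen, Liu and Mukherjee \cite{CLM} give related results for generalized linear models. Beyond that boundary the sample covariance is singular, and this regime is studied in \cite{VG,KV,Lu}. For \eqref{eq:nsde} there is no such marker. The matrix $\int_0^TX_tX_t^\top\de t$ is invertible for every $T>0$, and the number of high-frequency observations may be far larger than $d$.

We show that a sharp boundary exists nonetheless. With unit volatilities it lies at
\[
T_*=\sum_{i=1}^d\mathrm{Var}(X^i_t).
\]

\paragraph{Open questions and contributions.}
\begin{enumerate}
\item[(i)] \textit{Single edges of dense networks.} The results above give no parametric rate for an edge of a dense network when $T$ is of order $d$.

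\item[] \textit{Contribution: the parametric rate above the critical time.} For $T\ge(1+\epsilon)T_*$ we estimate every drift coefficient with mean squared error $O(1/T)$ (Theorem~\ref{thm:upper}). The drift matrix may be dense and non-normal, and the graph may have hubs and feedback cycles.

\item[(ii)] \textit{Graph recovery at large degree.} The sufficient time in \cite{BIM} is at least cubic in the degree.

\item[] \textit{Contribution: recovery without a degree or incoherence condition.} Above the critical time, the only further requirement is that the weights exceed the detection limit $T^{-1/2}$ by a logarithmic factor (Corollary~\ref{cor:graph}).

\item[(iii)] \textit{Necessary scaling conditions.} The graph scaling condition of \cite{II} is only sufficient, and it is separate from their ergodicity condition.

\item[] \textit{Contribution: an exact threshold.} Below the critical time all estimators lose a power of $T$ (Theorem~\ref{thm:lower}). Over networks with ergodicity margin at least $\lambda$, the parametric rate is attainable if $\lim d/T<2\lambda$ and unattainable if $\lim d/T>2\lambda$ (Theorem~\ref{thm:sharp}).
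\end{enumerate}

Several tools are borrowed. Filtered past values are classical instruments in system identification \cite{SS}. Estimating a polynomial approximation of an inverse matrix by $U$-statistics is an idea of \cite{KV}, related to higher-order influence functions \cite{RLTV,CK}. Sums over self-avoiding walks of logarithmic length, evaluated by color coding \cite{AYZ}, reach sharp thresholds in \cite{HS}. Our lower bound uses the second moment method for mixtures \cite{IS} and priors with matching moments \cite{LNS,CL}. To our knowledge, the threshold is new, as are the two ingredients that locate it: the inequality for the common whitening filter (Lemma~\ref{lem:filter}) and the least favorable networks of Section~\ref{sec:lower}.

Section~\ref{sec:model} states the model and assumptions. Section~\ref{sec:upper} constructs the estimator, and Section~\ref{sec:lower} gives the lower bound and the threshold. Section~\ref{sec:concl} concludes. All proofs are in Section~\ref{sec:proofs}.

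\section{Linear Network SDEs}\label{sec:model}

\paragraph{Model.}
In matrix form, \eqref{eq:nsde} reads
\[
\de X_t=AX_t\de t+\sigma\de W_t,\qquad A=-\diag(\mu)+B,\quad \sigma=\diag(\sigma_i),
\]
where $W$ is a standard Brownian motion in $\R^d$ and $B$ has zero diagonal. The edge set is $E=\{(i,j):i\ne j,\ A_{ij}\neq0\}$. Both $A$ and $\sigma$ are unknown. We observe $X_{k\Delta}$ for $k=0,\dots,n$, and put $T=n\Delta$ and $Q=\sigma\sigma^\top$. The symbol $\|\cdot\|$ denotes the operator norm, $\|\cdot\|_q$ the $L^q$ norm of a random variable, and $\preceq$ the semidefinite order.

\paragraph{Assumptions.}
Fix $L\ge1$.
\begin{enumerate}[label=($\mathbf{A\arabic*}$)]
\item\label{A1} (Ergodicity) The eigenvalues of $A$ have negative real parts and $X$ is stationary. Its covariance $\Sigma$ solves $A\Sigma+\Sigma A^\top=-Q$.
\item\label{A2} (Boundedness) $\|A\|\le L$ and $\|\Sigma\|\le L$.
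\item\label{A3} (Non-degeneracy) $Q\succeq I$.
\item\label{A4} (High frequency) $n\Delta^3\le1$.
\end{enumerate}
The \emph{critical time} of the network is $T_*=\tr\Sigma$.

\paragraph{Discussion of the assumptions.}
Assumption \ref{A3} fixes the units. If every node is divided by its volatility, the critical time becomes $\sum_i\mathrm{Var}(X_t^i)/\sigma_i^2$. Assumption \ref{A4} is weaker than the condition $n\Delta^2\to0$ of \cite{II}.

Evaluating the Lyapunov equation on an eigenvector of $\Sigma$ gives the first inequality below. The second follows by differentiating in $u$ and using $Q\succeq\Sigma/L$. The other two are consequences:
\begin{equation}\label{eq:basic}
\Sigma\succeq\frac{I}{2L},\qquad e^{uA}\Sigma e^{uA^\top}\preceq e^{-u/L}\Sigma,\qquad \|e^{uA}\|^2\le2L^2e^{-u/L},\qquad d\le2LT_* .
\end{equation}
Comparing covariance functions shows that the reversed path $(X_{T-t})$ is again a stationary linear N-SDE. It has the same $Q$ and $\Sigma$, and its drift is
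\begin{equation}\label{eq:rev}
A^{\mathrm r}=\Sigma A^\top\Sigma^{-1}=-A-Q\Sigma^{-1}.
\end{equation}

\begin{example}[Ergodicity margin]\label{ex:margin}
For $0<\lambda<\bar\mu$, let $\mathcal N_d(\lambda,\bar\mu)$ be the class of stationary networks \eqref{eq:nsde}, on arbitrary directed graphs, with
\[
\sigma_i=1,\qquad \min_i\mu_i-\|B\|\ge\lambda,\qquad\max_i\mu_i\le\bar\mu .
\]
This is the ergodicity condition of \cite[Example 2.1]{II} with an explicit margin. It gives $A+A^\top\preceq-2\lambda I$, hence $\Sigma\preceq I/(2\lambda)$. Thus \ref{A1}--\ref{A3} hold with $L=\max\{1,2\bar\mu,1/(2\lambda)\}$, and $T_*\le d/(2\lambda)$.
\end{example}

\section{Inference above the Critical Time}\label{sec:upper}

Let $Z_t$ be a linear function of the past of $X$, and let $\Gamma=\E X_tZ_t^\top$. Then
\begin{equation}\label{eq:iv}
\Delta^{-1}\E(X_{t+\Delta}-X_t)Z_t^\top=A_\Delta\Gamma,\qquad A_\Delta=\Delta^{-1}(e^{\Delta A}-I).
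\end{equation}
Each entry on the left is easy to estimate. The difficulty is to invert $\Gamma$, because for $T$ of order $d$ its empirical version has an error of order one in operator norm. We choose $Z$ so that this error acts as a contraction in mean square when $T>T_*$, and we remove the bias of the inversion by $U$-statistics.

Fix $\varrho\in(0,1)$. The constants $\varepsilon,\delta_0,p,s_0,s_1$ below depend only on $(L,\varrho)$ and are specified in Section~\ref{sec:pf-upper}. Let $\delta\in[\delta_0,2\delta_0]$ be a multiple of $\Delta$, and set
\[
\ell=\lceil\sqrt T\rceil,\qquad m=\lceil(1-3\varepsilon)T/(\ell\delta)\rceil,\qquad N=m\ell .
\]
Cut $m+2$ stretches out of the sample, separated by gaps of length between $T^{1/4}$ and $2T^{1/4}$. The first two have length $\varepsilon T+O(1)$. The other $m$, called blocks, have length $(\ell+p)\delta$. They fit in $[0,T]$ for large $T$. Every average below uses only observations from the stretch concerned.

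\paragraph{Step 1: a common whitening filter.}
For $0\le k\le p$, let $\hat\kappa(k)$ be the average of $d^{-1}\langle X_{t+k\delta},X_t\rangle$ over the $\delta$-grid of the first stretch. Put $\hat f(\omega)=\sum_{|k|\le p}\hat\kappa(|k|)e^{-\ii k\omega}$. Suppose $\hat f>0$. By the Fej\'er--Riesz theorem there is a real polynomial $\psi(z)=\sum_{k\le p}\psi_kz^k$, without zeros in the closed unit disc, such that $|\psi(e^{\ii\omega})|^2$ is the Fej\'er mean of order $p$ of $1/\hat f$. If $\hat f$ is not positive, take $\psi=1$. Define
\[
Z_t=\sum_{k=0}^p\psi_kX_{t-k\delta}.
\]

\paragraph{Step 2: the inverse of $\Gamma$.}
Summing over the last $\ell$ points of the $\delta$-grid of block $i$, form the symmetric matrices
\[
Y_i=\frac1\ell\sum_t\begin{pmatrix}0&X_tZ_t^\top\\ Z_tX_t^\top&0\end{pmatrix}.
\]
With $(m)_k=m(m-1)\cdots(m-k+1)$, put $U_0=I$ and
\[
U_k=\frac1{(m)_k}\sum_{i_1,\dots,i_k\ \mathrm{distinct}}Y_{i_1}\cdots Y_{i_k}.
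\]
The compact set $\mathcal Z=\{z\in\mathbb C:|\mathrm{Re}\,z|\ge\varepsilon s_0,\ |z|\le2s_1\}$ has connected complement. By Runge's theorem there is a real polynomial $P_*$ with $|1-zP_*(z)|\le1/2$ on $\mathcal Z$. With $J=\lceil\log_2T\rceil$, let
\[
P(z)=P_*(z)\sum_{j=0}^{J-1}\big(1-zP_*(z)\big)^j=\sum_kP_kz^k,
\]
so that $|1-zP(z)|\le2^{-J}$ on $\mathcal Z$. Let $\widehat M$ be the lower left $d\times d$ block of $\sum_kP_kU_k$.

\paragraph{Step 3: the drift.}
Let $\widehat D$ be the average of $\Delta^{-1}(X_{t+\Delta}-X_t)Z_t^\top$ over the $\Delta$-grid of the second stretch. The estimator $\hat A$ is $\widehat D\widehat M$, with each entry clipped to $[-L,L]$.

\begin{theorem}\label{thm:upper}
Let $L\ge1$ and $\varrho\in(0,1)$. There are $C_0$ and $T_0$, depending only on $(L,\varrho)$, with the following property. If \ref{A1}--\ref{A4} hold, $T\ge T_0$ and
\[
T_*\le\varrho\,T,
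\]
then
\[
\max_{i,j}\E(\hat A_{ij}-A_{ij})^2\le\frac{C_0}T,\qquad
\PP\Big(\max_{i,j}|\hat A_{ij}-A_{ij}|>\frac{C_0(\log T)^3}{\sqrt T}\Big)\le\frac{C_0}T .
\]
\end{theorem}

The second bound gives graph recovery at once.

\begin{corollary}\label{cor:graph}
In the setting of Theorem~\ref{thm:upper}, put $b_T=C_0(\log T)^3/\sqrt T$ and $\hat E=\{(i,j):i\ne j,\ |\hat A_{ij}|>b_T\}$. With probability at least $1-C_0/T$,
\[
\{(i,j)\in E:|\beta_{ij}|>2b_T\}\subset\hat E\subset E .
\]
\end{corollary}

\begin{example}
Let $\mu_i=\sigma_i=1$ and let $B$ be block diagonal. Each block is $1/(4\sqrt k)$ times a $k\times k$ Hadamard matrix with its diagonal removed. Then $\|B\|\le1/2$ and $T_*\le d$. With $T=2d$, Corollary~\ref{cor:graph} recovers the graph exactly for $k$ up to order $d/(\log d)^6$. Such a graph has order $d^2/(\log d)^6$ edges.
\end{example}

\begin{remark}[Computation]\label{rem:comp}
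The estimator has a randomized polynomial-time version. Color the blocks independently and uniformly with $k$ colors. Keep in $U_k$ only the tuples with distinct colors, and multiply by $k^k/k!\le e^k$. Given the data, the result is unbiased for $U_k$. It is computed with $O(k2^k)$ matrix products by recursion over sets of colors, as in \cite{AYZ,HS}. The proof of Lemma~\ref{lem:chain} allows weights bounded by $e^k$ on the tuples, so the entries of the result have second moments $e^{O(k)}$. Since $k=O(\log T)$ and $|P_k|\le T^{O(1)}$, averaging over $T^{O(1)}$ colorings preserves Theorem~\ref{thm:upper}.
\end{remark}

\section{Lower Bound below the Critical Time}\label{sec:lower}

Networks with unit volatilities and drift close to $-aI$ have $T_*$ close to $d/(2a)$. The next theorem shows that the parametric rate fails once $T$ is smaller than this by any fixed factor, however weak the coupling.

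\begin{theorem}\label{thm:lower}
Let $a>0$, $\gamma>2a$ and $r\in(0,a)$. There are $c,\omega,T_0>0$ such that, for $T\ge T_0$ and $d\ge\gamma T$,
\[
\inf_{\tilde A_{12}}\ \sup_{\|A+aI\|\le r,\ \sigma=I}\ \PP_A\Big(|\tilde A_{12}-A_{12}|\ge c\,T^{-1/2+\omega}\Big)\ge c .
\]
The infimum is over all measurable functions of the stationary path $(X_t)_{0\le t\le T}$.
\end{theorem}

The least favorable networks are built as follows. In a randomly rotated basis, take pairs consisting of a source and a sink. The $k$th source drives its own sink with strength $\sqrt{h_k}$, and it also drives one known direction weakly. Now reverse time. By \eqref{eq:rev} the new drift involves $\Sigma^{-1}$, and $A_{12}$ becomes a function of $\sum_k(1+h_k)^{-1}$, which has a pole at $h_k=-1$. The limiting second moment of the likelihood continues analytically up to this pole when $d>2aT$. The target is then more singular than the law of the data, and this costs a power of $T$.

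Together, the two theorems locate the transition.

\begin{theorem}\label{thm:sharp}
\begin{enumerate}[label=(\alph*)]
\item Let $0<\lambda<\bar\mu$, and let
\[
\mathcal R(d,T)=\inf_{\tilde\beta_{12}}\sup_{\mathcal N_d(\lambda,\bar\mu)}\E(\tilde\beta_{12}-\beta_{12})^2
\]
be the minimax risk, either for a sample satisfying \ref{A4} or for a continuous record. Suppose $d\ge2$, $T\to\infty$ and $d/T\to\gamma$. Then
\[
\begin{cases}
\mathcal R(d,T)\asymp T^{-1}&\text{if }\gamma<2\lambda,\\
\mathcal R(d,T)\ge T^{-1+\omega}\ \text{eventually, for some }\omega>0,&\text{if }\gamma>2\lambda.
\end{cases}
\]
\item For $L\ge2$ and any $\varrho>1$, no estimator satisfies either conclusion of Theorem~\ref{thm:upper}.
\end{enumerate}
\end{theorem}

\begin{remark}
The transition is a change of exponent, and consistency survives it. Lemmas~\ref{lem:filter}--\ref{lem:chain} hold for every fixed $\varrho$, except that the number $\vartheta$ in \eqref{eq:theta} may exceed one. Taking $J$ to be a small multiple of $\log T$ then gives an error of order $2^{-J}+C^JT^{-1/2}$, which is a negative power of $T$.
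\end{remark}

\begin{remark}
The threshold is sharp in the minimax sense. Subclasses with more structure, such as sparse graphs, can be easier. Theorem~\ref{thm:lower} applies to every class of nonlinear N-SDEs that contains the linear networks in its statement.
\end{remark}

\section{Conclusions}\label{sec:concl}

Without sparsity, the time needed to estimate each edge of a linear network SDE at the parametric rate is its total stationary variance. In terms of the ergodicity margin, a record of length $T$ supports $2\lambda T$ nodes, whatever the number of edges and however fast one samples. We have not determined the risk exactly at the threshold, nor the optimal exponent below the critical time. The upper bound is proved for linear drift and constant volatilities. Its analogue for nonlinear effects or state-dependent volatility remains open.

\section{Proofs}\label{sec:proofs}

Throughout, $T$ is large, and $c,C$ are positive constants that depend only on the fixed parameters of the theorem being proved. Auxiliary notation is local to each subsection.

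\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:pf-upper}

Choose $\varepsilon\in(0,1/4)$, and then $\delta_0$, so that
\begin{equation}\label{eq:theta}
\vartheta^2:=\frac{(1+2\varepsilon)\varrho}{(1-\varepsilon)^4(1-3\varepsilon)}<1,\qquad e^{-8L^3\delta_0}\ge1-\varepsilon .
\end{equation}
We have $N\asymp T$, $m\asymp\sqrt T$ and $\Delta\le T^{-1/2}$. By \eqref{eq:basic}, $d\le CN$.

We first reduce to independent stretches. By the Markov property, the Kullback--Leibler divergence between the joint law of the stretches and the product of their laws is a sum over the gaps. A gap of length $g$ contributes the mutual information of $X_0$ and $X_g$, which equals
\[
-\tfrac12\log\det\big(I-\Sigma^{-1/2}e^{gA}\Sigma e^{gA^\top}\Sigma^{-1/2}\big)\le-\tfrac d2\log(1-e^{-g/L}).
\]
Since $g\ge T^{1/4}$, Pinsker's inequality bounds the total variation distance by $C/T$. The entries of $\hat A$ and $A$ are bounded by $L$, so it suffices to prove the theorem for independent stretches. We assume independence from now on.

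Write $x_k=X_{k\delta}$, $z_k=Z_{k\delta}$, $F=e^{\delta A}$ and $Q_\delta=\int_0^\delta e^{uA}Qe^{uA^\top}\de u$. The spectral density of $(x_k)$ and its average over the nodes are
\[
\mathbf f(\omega)=(I-e^{-\ii\omega}F)^{-1}Q_\delta(I-e^{\ii\omega}F^\top)^{-1},\qquad f(\omega)=d^{-1}\tr\mathbf f(\omega).
\]
They are normalized so that $\frac1{2\pi}\int_{-\pi}^{\pi}\mathbf f=\Sigma$. For a fixed filter $\psi$ we have $\Gamma=\E x_kz_k^\top=\psi(F)\Sigma$.

\begin{lemma}\label{lem:filter}
There is $p$ such that, with probability at least $1-C/T$,
\begin{equation}\label{eq:white}
1-\varepsilon\le|\psi(e^{\ii\omega})|^2f(\omega)\le1+\varepsilon\qquad\text{for all }\omega .
\end{equation}
On this event the coefficients of $\psi$ are bounded by $C$, the singular values of $\Gamma$ lie in a fixed interval $[s_0,s_1]\subset(0,\infty)$, and
\begin{equation}\label{eq:key}
\Gamma^\top\Gamma\succeq\varsigma\Sigma,\qquad\Gamma\Gamma^\top\succeq\varsigma\Sigma,\qquad\varsigma=(1-\varepsilon)^2\,\frac{\delta d}{T_*}.
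\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:theta}, $Q_\delta\succeq(1-\varepsilon)\delta I$, so $f\ge c$. The Fourier coefficients of $f$ are $\kappa(k)=d^{-1}\tr(F^{|k|}\Sigma)$, and they decay exponentially by \eqref{eq:basic}. Hence $f$ and $1/f$ are uniformly bounded and Lipschitz. As $p\to\infty$, the partial Fourier sums of $f$ and the Fej\'er means of $1/f$ therefore converge uniformly, at a speed that depends only on $(L,\delta_0)$. Each $\hat\kappa(k)$ is unbiased, and has variance at most $C/T$ by Wick's formula and \eqref{eq:basic}. Fej\'er means contract the supremum norm, so Chebyshev's inequality gives \eqref{eq:white} for a large fixed $p$. Then $\sum\psi_k^2\le C$ and $\|\Gamma\|\le s_1$.

Expand $1/\psi(z)=\sum_{k\ge0}h_kz^k$ on the closed unit disc. By \eqref{eq:white} and Parseval's identity,
\[
\sum_kh_k^2\le\frac1{1-\varepsilon}\cdot\frac1{2\pi}\int_{-\pi}^{\pi} f=\frac{T_*}{(1-\varepsilon)d}.
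\]
The spectral radius of $F$ is less than one, so $\psi(F)^{-1}=\sum h_kF^k$. Also
\[
\Sigma=\sum_kF^kQ_\delta(F^\top)^k\succeq(1-\varepsilon)\delta\sum_kF^k(F^\top)^k .
\]
For $y\in\R^d$, the Cauchy--Schwarz inequality now gives
\[
|\psi(F)^{-\top}y|^2\le\sum_kh_k^2\ \sum_k|(F^\top)^ky|^2\le\varsigma^{-1}y^\top\Sigma y .
\]
Inverting this inequality yields $\psi(F)^\top\psi(F)\succeq\varsigma\Sigma^{-1}$, that is, $\Gamma^\top\Gamma\succeq\varsigma\Sigma$.

The reversed process has the same $\Sigma$ and $Q$, and $\|A^{\mathrm r}\|\le2L^3$. So the same argument applies to $F^{\mathrm r}=e^{\delta A^{\mathrm r}}=\Sigma F^\top\Sigma^{-1}$. Since $\psi(F^{\mathrm r})\Sigma=\Gamma^\top$, it gives $\Gamma\Gamma^\top\succeq\varsigma\Sigma$. Finally $T_*\le Ld$, so we may take $s_0^2=(1-\varepsilon)^2\delta_0/(2L^2)$.
\end{proof}

From now on we condition on the first stretch and assume \eqref{eq:white}. The matrices $Y_i$ are then i.i.d., with mean
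\[
H=\begin{pmatrix}0&\Gamma\\ \Gamma^\top&0\end{pmatrix},\qquad H^{-1}=\begin{pmatrix}0&\Gamma^{-\top}\\ \Gamma^{-1}&0\end{pmatrix},\qquad H^2\succeq\varsigma\diag(\Sigma,\Sigma).
\]
Within a block, use labels $\alpha=(k,\pm)$ with $1\le k\le\ell$, and let $\bar\alpha$ be $\alpha$ with its sign flipped. Define vectors in $\R^{2d}$ by $\xi_{(k,+)}=(x_k,0)$ and $\xi_{(k,-)}=(0,z_k)$. Then $\mathcal E_i=\ell(Y_i-H)$ is a copy of
\[
\sum_\alpha\big(\xi_\alpha\xi_{\bar\alpha}^\top-\E\xi_\alpha\xi_{\bar\alpha}^\top\big).
\]
The covariances $K_{\alpha\beta}=\E\xi_\alpha\xi_\beta^\top$ satisfy
\begin{equation}\label{eq:summable}
\sup_\alpha\sum_\beta\|K_{\alpha\beta}\|\le C .
\end{equation}
For a complex $2d\times2d$ matrix $M$, define
\[
\Phi(M)=\frac1{\ell N}\sum_{\alpha,\beta}K_{\alpha\beta}\,\tr\big(K_{\bar\alpha\bar\beta}^\top M\big).
\]
Fix $z\in\partial\mathcal Z$ and put $R=(z-H)^{-1}$, a complex symmetric matrix. Every eigenvalue $\zeta$ of $H$ satisfies $s_0\le|\zeta|\le s_1$, hence $|z-\zeta|\ge(1-\varepsilon)|\zeta|$. Therefore $\|RH\|\le(1-\varepsilon)^{-1}$ and $\|R\|\le C$.

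\begin{lemma}\label{lem:contract}
For $R_1,R_2\in\{R,\bar R\}$ and every $M$, we have $\|R_1\Phi(M)R_2\|\le\vartheta^2\|M\|$.
\end{lemma}

\begin{proof}
The matrix $\Phi(I)$ is block diagonal. Its two blocks are
\[
\frac1{\ell N}\sum_{k,k'}\E[x_kx_{k'}^\top]\,\E\langle z_k,z_{k'}\rangle,\qquad
\frac1{\ell N}\sum_{k,k'}\E[z_kz_{k'}^\top]\,\E\langle x_k,x_{k'}\rangle .
\]
The spectral density of $(z_k)$ is $|\psi|^2\mathbf f$. By Parseval's identity and the exponential decay of covariances, each block equals
\[
\frac dN\Big(\frac1{2\pi}\int_{-\pi}^{\pi}|\psi|^2f\,\mathbf f+O(\ell^{-1})\Big)\preceq(1+2\varepsilon)\frac dN\Sigma ,
\]
where the error is in operator norm. Using \eqref{eq:key} and $N\delta\ge(1-3\varepsilon)T$, we get
\[
\Phi(I)\preceq\frac{(1+2\varepsilon)T_*}{(1-\varepsilon)^2N\delta}H^2\preceq(1-\varepsilon)^2\vartheta^2H^2 .
\]
Thus $R_1\Phi(I)R_1^*$ and $R_2^*\Phi(I)R_2$ are both at most $\vartheta^2I$.

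Let $\xi'$ be an independent copy of $\xi$ and let $V=\sum_\alpha\xi_\alpha\xi_{\bar\alpha}'^\top$. Then $\Phi(M)=(\ell N)^{-1}\E[VMV^\top]$. For unit vectors $y,y'$, the Cauchy--Schwarz inequality gives
\[
|y^*R_1\Phi(M)R_2y'|\le\|M\|\big(y^*R_1\Phi(I)R_1^*y\big)^{1/2}\big(y'^*R_2^*\Phi(I)R_2y'\big)^{1/2}\le\vartheta^2\|M\|.\qedhere
\]
\end{proof}

For unit vectors $u,v\in\R^{2d}$ and $r\ge1$, put
\[
S_r(z)=N^{-r}\sum_{i_1,\dots,i_r\ \mathrm{distinct}}u^\top R\,\mathcal E_{i_1}R\,\mathcal E_{i_2}\cdots\mathcal E_{i_r}R\,v .
\]

\begin{lemma}\label{lem:chain}
If $q\ge2$ is even and $rq\le(\log T)^3$, then $\|S_r(z)\|_q\le C(rq)^2\vartheta^rN^{-1/2}$.
\end{lemma}

\begin{proof}
\textit{Step 1: expansion.} The quantity $|S_r|^q$ is a product of $q$ chains, half of them built with $R$ and half with $\bar R$. Call each of the $s=rq$ factors $\mathcal E$ a \emph{vertex}. A vertex has two \emph{legs}, which carry $\xi_\alpha$ and $\xi_{\bar\alpha}$. Consecutive vertices of a chain are joined, leg to leg, by a \emph{link}, which carries $R$ or $\bar R$. There are $s-q$ links, and $2q$ legs lie at the ends of chains. Since $\mathcal E$ and $R$ are symmetric, a chain can be read in either direction.

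By Wick's formula for centered products \cite[Chapter 3]{Janson}, $\E|S_r|^q$ is a sum over perfect matchings $\mathcal M$ of the $2s$ legs in which no vertex is matched with itself. We call the $s$ elements of $\mathcal M$ \emph{pairs}. Paired legs must have the same block index, while the indices within a chain are distinct. So only matchings whose pairs all join different chains contribute.

Following pairs and vertices alternately splits the vertices into $t$ \emph{cycles}, each with at least two vertices. The block index is constant on a cycle. Hence at most $m^t$ assignments of block indices contribute, and they all give the same value.

Following pairs and links alternately gives $q$ open paths and $l$ closed \emph{loops}. Each loop has at least two links. For fixed labels, the value is a product of one trace for each loop and one bilinear form for each path, in the matrices $K_{\alpha\beta}$, $R$ and $\bar R$.

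Let $b_1$ be the number of vertices that are not in cycles of length two. Let $b_2$ be the number of links that are not in loops of length two, and put $b=b_1+b_2$. Then $t\le s/2-b_1/6$ and $l\le(s-q)/2-b_2/6$, so
\begin{equation}\label{eq:euler}
t+l-s\le-q/2-b/6 .
\end{equation}

\textit{Step 2: ladders.} Call a cycle of length two a \emph{rung}. Call a loop of length two a \emph{cell} if both of its pairs belong to rungs. A cell joins two different rungs, and a rung meets at most two cells. Passing from rung to rung through cells moves monotonically along two fixed chains. The rungs and cells therefore form disjoint paths, which we call \emph{ladders}. Let $w$ be the total number of rungs that are not at an end of their ladder.

Call a pair \emph{exceptional} if it is not in a cell. There are $q+b_2$ pairs outside loops of length two, and at most $b_1$ loops of length two are not cells. So at most $q+2b$ pairs are exceptional. Every vertex outside the $w$ interior rungs has a leg in an exceptional pair. Hence
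\begin{equation}\label{eq:few}
s-2w\le2(q+2b).
\end{equation}

The exceptional pairs determine $\mathcal M$. Indeed, suppose a known pair joins two vertices, and the other leg of one of them is not yet matched. The missing pair lies in a cell, so the two vertices form a rung and their other legs are paired. The two legs linked to these are then paired as well. Starting from the ends, this rule reconstructs every ladder. Consequently at most $(2s)^{2(q+2b)}$ matchings have a given value of $b$.

\textit{Step 3: the value of a matching.} Consider a ladder with $j\ge3$ rungs, whose two chains carry $R_1$ and $R_2$. Let $(\alpha,\beta)$ and $(\alpha',\beta')$ be the labels on the inward pairs of its end rungs. Put $\Psi(M)=R_1\Phi(M)R_2$. The product of the $j-1$ cell traces, summed over the labels of the interior rungs, equals
\[
(\ell N)^{j-2}\,\tr\Big(K_{\alpha\beta}^\top\,\Psi^{j-2}\big(R_1K_{\alpha'\beta'}R_2\big)\Big).
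\]
By Lemma~\ref{lem:contract}, its modulus is at most
\[
(\ell N\vartheta^2)^{j-2}\cdot2d\,\|R\|^2\|K_{\alpha\beta}\|\,\|K_{\alpha'\beta'}\| .
\]
In effect, each interior rung is removed together with one cell, at the price of a factor $\ell N\vartheta^2$.

There remain $s-2w$ vertices, $t-w$ cycles and $l-w$ loops. Bound each remaining trace by $2d\le CN$ times the product of the norms of its factors, and each bilinear form by the product of the norms. By \eqref{eq:summable}, summing the labels around a cycle of length $j$ gives at most $2\ell C^j$. The modulus of the contribution of $\mathcal M$ is thus at most
\[
N^{-s}\,m^t\,(\ell N\vartheta^2)^w\,\ell^{\,t-w}N^{l-w}\,C^{s-2w+q}
=\vartheta^{2w}N^{t+l-s}C^{s-2w+q}.
\]
By \eqref{eq:euler} and \eqref{eq:few}, this is at most $\vartheta^sC^{q+2b}N^{-q/2-b/6}$, with a larger $C$. Summing over matchings,
\[
\E|S_r|^q\le\vartheta^sN^{-q/2}(Cs)^{2q}\sum_{b\ge0}\big((Cs)^4N^{-1/6}\big)^b .
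\]
The series is at most $2$ because $s\le(\log T)^3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Substitute $Y_i=H+\mathcal E_i/\ell$ in $U_k$. The terms with exactly $r$ factors $\mathcal E$ add up to
\[
\frac1{(m)_r\,\ell^r}\sum_{i_1,\dots,i_r\ \mathrm{distinct}}\ \sum_{k_0+\dots+k_r=k-r}H^{k_0}\mathcal E_{i_1}H^{k_1}\cdots\mathcal E_{i_r}H^{k_r}.
\]
The contour $\partial\mathcal Z$ encloses the spectrum of $H$. Expanding the resolvents at infinity shows that the inner sum is $\frac1{2\pi\ii}\oint_{\partial\mathcal Z}z^kR\,\mathcal E_{i_1}R\cdots\mathcal E_{i_r}R\de z$, and that this integral vanishes for $r>k$. Therefore
\[
u^\top\Big(\sum_kP_kU_k-P(H)\Big)v=\sum_{r=1}^{\deg P}\frac{m^r}{(m)_r}\,\frac1{2\pi\ii}\oint_{\partial\mathcal Z}P(z)S_r(z)\de z .
\]
Here $\deg P\le C\log T$, $m^r/(m)_r\le2$, $|P|\le C$ on $\mathcal Z$, and $\|P(H)-H^{-1}\|\le C/T$. Let $q\le5\log T$ be even. Since $\sum_rr^2\vartheta^r<\infty$, Lemma~\ref{lem:chain} and Minkowski's inequality give
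\begin{equation}\label{eq:Mhat}
\big\|u^\top(\widehat M-\Gamma^{-1})v\big\|_q\le Cq^2T^{-1/2}\qquad\text{for all unit }u,v\in\R^d .
\end{equation}
Summing over coordinates and using $d\le CT$, we also get $\big\||\widehat Me_j|\big\|_q\le Cq^2$.

Next write $X_{t+\Delta}-X_t=\Delta A_\Delta X_t+\eta_t$. The innovation $\eta_t$ is independent of the past, and its covariance is at most $C\Delta I$. For fixed $y$, the variable $e_i^\top(\widehat D-A_\Delta\Gamma)y$ is the sum of a martingale average and a centered average of $(e_i^\top A_\Delta X_t)(Z_t^\top y)$. Both have variance at most $C|y|^2/T$, the second by Wick's formula and \eqref{eq:basic}. The variable lies in the second Wiener chaos, so its $L^q$ norm is at most $Cq|y|T^{-1/2}$ by hypercontractivity \cite[Chapter 5]{Janson}.

Now use the decomposition
\[
\widehat D\widehat M-A=(\widehat D-A_\Delta\Gamma)\widehat M+A_\Delta\Gamma(\widehat M-\Gamma^{-1})+(A_\Delta-A).
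\]
The matrices $\widehat D$ and $\widehat M$ are independent, $\|A_\Delta\Gamma\|\le C$, and $\|A_\Delta-A\|\le C\Delta\le CT^{-1/2}$. Clipping does not increase the error. Hence
\[
\|\hat A_{ij}-A_{ij}\|_q\le Cq^3T^{-1/2}.
\]
The first claim follows with $q=2$. For the second, take an even $q\in[4\log T,5\log T]$, and apply Markov's inequality and a union bound over the $d^2\le CT^2$ entries. The failure of \eqref{eq:white} adds at most $C/T$ to each bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Put
\[
d_0=\lceil\gamma T\rceil,\qquad\tau=2aT+1,\qquad\theta=\tau^{-1/4},\qquad u=(e_1+e_2)/\sqrt2 .
\]
Fix a small $\rho\le1/64$, and let $\mathcal I=[0,\rho^2]$ and $\varphi(h)=1/(1+h)$. Add to $\mathcal I$ an extra state $\dagger$, with $\varphi(\dagger)=0$. An integer $1\le m\le T^{1/3}$ will be chosen later.

\paragraph{The networks.}
Let $v_1,w_1,\dots,v_m,w_m$ be orthonormal vectors in $\mathrm{span}(e_3,\dots,e_{d_0})$, and let $h_1,\dots,h_m\in\mathcal I\cup\{\dagger\}$. Set $f_k=\sqrt{h_k}\,w_k+\theta u$ if $h_k\in\mathcal I$, and $f_k=0$ if $h_k=\dagger$. Define
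\[
G=\sum_kf_kv_k^\top,\qquad A^\circ=-aI+2aG,\qquad\mathcal F=\theta^2\sum_k\varphi(h_k).
\]
For large $T$ we have $\|G\|^2\le\rho^2+m\theta^2\le2\rho^2$ and $\mathcal F\le1$. Since $G^2=0$, we have $e^{tA^\circ}=e^{-at}(I+2atG)$. With unit volatilities, the stationary covariance is therefore given by
\[
2a\Sigma=I+G+G^\top+2GG^\top .
\]
Let $A=-A^\circ-\Sigma^{-1}$ be the drift \eqref{eq:rev} of the reversed process. Then $\|A+aI\|$ is at most an absolute constant times $a\rho$. We fix $\rho$ so that this is at most $r$.

Take Schur complements, first with respect to the $v_k$ and then with respect to the $w_k$. This gives
\[
u^\top\Sigma^{-1}u=2a\,u^\top(I+GG^\top)^{-1}u
=2a\Big(1+\sum_{h_k\ne\dagger}\Big[\theta^2-\frac{\theta^2h_k}{1+h_k}\Big]\Big)^{-1}=\frac{2a}{1+\mathcal F}.
\]
The vector $e_1-e_2$ is an eigenvector of both $A$ and $A^\top$, with eigenvalue $-a$. Hence
\[
A_{12}=\tfrac12(u^\top Au+a)=\frac{a\mathcal F}{1+\mathcal F}.
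\]
Given an estimator $\tilde A_{12}$, apply it to the reversal of a path with drift $A^\circ$. Clip the result to $[0,a/2]$ and apply the map $x\mapsto x/(a-x)$. This yields an estimator $\tilde{\mathcal F}$ with $|\tilde{\mathcal F}-\mathcal F|\le(4/a)|\tilde A_{12}-A_{12}|$. So it suffices to prove the lower bound for estimating $\mathcal F$ from a path with drift $A^\circ$.

\paragraph{One source and one sink.}
Put $D=d_0-2m$ and $q=\tau/D$. Then $q\to q_0=2a/\gamma<1$. Consider stationary paths on $[0,T]$ with values in $\R u\oplus\R^D$. Let $P_\dagger$ be the law with drift $-aI$. For $h\in\mathcal I$, let $P_h$ be the law with drift $-aI+2a(\sqrt h\,w+\theta u)v^\top$, averaged over a uniformly distributed orthonormal pair $(v,w)$ in $\R^D$. Write $\Lambda_h=\mathrm dP_h/\mathrm dP_\dagger$.

\begin{lemma}\label{lem:second}
Uniformly in $h,h'\in\mathcal I$ and $m\le T^{1/3}$,
\[
\E_\dagger\Lambda_h\Lambda_{h'}=\mathcal K(h,h')+O(T^{-2/3}),
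\]
where
\[
\mathcal K(h,h')=\frac1{\sqrt{1-shh'}}\exp\Big(\frac{s}{2q(1-shh')}\Big),\qquad s=2q+q^2(1+h+h').
\]
There is a fixed open rectangle $U\supset[-1,\rho^2]$, symmetric about the real axis, such that for large $T$ the function $\mathcal K$ is analytic and bounded by $C$ on $U\times U$.
\end{lemma}

\begin{proof}
\textit{Step 1: whitening.} Fix $(v,w)$, and put $f=\sqrt h\,w+\theta u$ and $g=v+f$. Extend the stationary process to all $t\in\R$. Its path on $[0,T]$ is in linear bijection with the generalized process $\dot X+aX$, tested against
\[
\mathcal H=\R\phi_0\oplus L^2[0,T]\subset L^2(\R),\qquad\phi_0(t)=\sqrt{2a}\,e^{at}\mathbf 1_{t<0}.
\]
Indeed, testing against $\phi_0$ gives $\sqrt{2a}X_0$. Under $P_\dagger$ this generalized process is white noise.

Let $\mathsf k$ be convolution with $2ae^{-at}\mathbf 1_{t>0}$. Its multiplier is $2a/(a+\ii\omega)$, so $\|\mathsf k\|\le2$ and $\mathsf k\mathsf k^*=\mathsf k+\mathsf k^*$. With drift $-aI+2afv^\top$ we have $\dot X+aX=(I+fv^\top\otimes\mathsf k)\dot W$. The covariance of the observed part is thus $I+\Theta$, where
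\[
\Theta=fg^\top\otimes\mathsf K+gf^\top\otimes\mathsf K^*
\]
and $\mathsf K$ is the compression of $\mathsf k$ to $\mathcal H$. We have $\mathsf k\phi_0=\sqrt{2a}\,e^{-a|t|}$, and $\mathsf K$ acts on $L^2[0,T]$ as a Volterra operator. Therefore
\[
\tr\mathsf K^2=1,\qquad\tr\mathsf K\mathsf K^*=(2-e^{-2aT})+(2aT-1+e^{-2aT})=\tau .
\]
For large $T$, $|f|\le2\rho$ and $|g|\le2$, so $\|\Theta\|\le1/4$.

Let primes denote a second choice of $(h,v,w)$. Under $P_\dagger$, the product of the two Gaussian likelihood ratios has mean
\[
\det(I-\Theta\Theta')^{-1/2}=e^{\mathcal L},\qquad\mathcal L=\sum_{k\ge1}\frac{\tr(\Theta\Theta')^k}{2k}.
\]
In finite dimension this is a Gaussian integral. It extends to Hilbert--Schmidt $\Theta,\Theta'$ by $L^2$ martingale convergence. Thus $\E_\dagger\Lambda_h\Lambda_{h'}=\E e^{\mathcal L}$, where the mean is over two independent uniform pairs.

\textit{Step 2: overlaps.} Let $\Omega$ be the $2\times2$ matrix of inner products between $(v,w)$ and $(v',w')$. Put $o=\max|\Omega_{ij}|$ and $\bar o=o+\theta^2/\rho^2$, so that $\bar o\le2$. An inner product between one of $f/\rho,g$ and one of $f'/\rho,g'$ has modulus at most $4\bar o$.

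Expand $\tr(\Theta\Theta')^k$ into $4^k$ terms. Each is the product of $\rho^{2k}$, of $2k$ such inner products, and of the trace of $2k$ factors $\mathsf K$ or $\mathsf K^*$. The last trace has modulus at most $4^k\tau$. So
\[
|\tr(\Theta\Theta')^k|\le\tau(16\rho\bar o)^{2k}.
\]
Since $\rho\le1/64$, $\tau\le D$ and $\tau\theta^4=1$, this gives $|\mathcal L|\le Do^2/8+C$. Also $\PP(o>x)\le8e^{-Dx^2/2}$. By the Cauchy--Schwarz inequality, the event $\{\sqrt D\,o>\log T\}$ contributes $O(1/T)$ to $\E e^{\mathcal L}$. On its complement,
\[
\mathcal L=\tau\langle f,f'\rangle\langle g,g'\rangle+O\big((\log T)^4/T\big).
\]

The matrix $\Omega$ is a corner of a Haar orthogonal matrix. Its density is proportional to $\det(I-\Omega\Omega^\top)^{(D-5)/2}$; see \cite[Chapter 7]{Eaton}. On $\{\sqrt D\,o\le\log T\}$, the density of $\sqrt D\,\Omega$ is therefore the standard Gaussian density times $1+O((\log T)^4/T)$. The normalizing constants agree to this order because both laws give this set probability $1-O(1/T)$. The Gaussian contribution from outside the set is $O(1/T)$, by the same tail argument. Up to an error $O(T^{-2/3})$, we may thus keep only the leading term of $\mathcal L$ and take $\sqrt D\,\Omega$ standard Gaussian.

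Then $x=\sqrt D\langle f,f'\rangle$ and $y=\sqrt D(\langle g,g'\rangle-\langle f,f'\rangle)$ are independent, with
\[
x\sim\mathcal N(q^{-1/2},hh'),\qquad y\sim\mathcal N(0,1+h+h').
\]
The leading term is $qx(x+y)$. Integrating first in $y$ gives $\E e^{qx(x+y)}=\E e^{sx^2/2}=\mathcal K(h,h')$.

\textit{Step 3: continuation.} Let $h,h'\in[-1,0]$ and $t=\sqrt{hh'}$. Since $h+h'\le-2t$,
\begin{equation}\label{eq:factor}
1-shh'\ge1-t^2\big(2q+q^2(1-2t)\big)=(1-qt)(1+qt-2qt^2)\ge(1-q)^2 .
\end{equation}
The last inequality uses $q<1$. If $h,h'\in[-1,\rho^2]$ have opposite signs, then $1-shh'\ge1$. If both lie in $\mathcal I$, then $1-shh'\ge1/2$. By uniform continuity, there is a rectangle $U$ such that $\mathrm{Re}(1-shh')\ge c$ on $U\times U$ for all $q$ near $q_0$.
\end{proof}

The next lemma gives a signed measure on $\mathcal I$ that nearly annihilates bounded analytic functions on $U$ but detects the pole of $\varphi$.

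\begin{lemma}\label{lem:measure}
There are $c_1,C_1>0$ with the following property. For every large integer $J$, put $t=e^{-c_1J}$. There are a real signed measure $\nu$ on $\mathcal I$ and a number $\eta\in[e^{-C_1J},t]$ such that $\nu(\mathcal I)=0$, $|\nu|(\mathcal I)\le1$ and
\[
\int e^{-\ii t\varphi}g\de\nu=-\ii\eta\,g(-1)+o(\eta)\qquad(J\to\infty),
\]
uniformly over analytic $g$ with $|g|\le1$ on $U$.
\end{lemma}

\begin{proof}
Let $\chi$ be the conformal map of the unit disc onto $U$ with $\chi(0)=0$ and $\chi'(0)>0$. By symmetry it is real and increasing on $(-1,1)$. Define $x_0\in(0,1)$ by $\chi(-x_0)=-1$, and put $c_0=1/\chi'(-x_0)>0$. Choose $\kappa>0$ so small that $\chi([0,\kappa])\subset\mathcal I$ and
\begin{equation}\label{eq:kappa}
\frac{x_0+\kappa}{1-\kappa}<\sqrt{x_0}<\frac{x_0-2\kappa}{x_0+\kappa}.
\end{equation}
Let $\mathsf D$ be the divided difference at the nodes $\zeta_j=\kappa j/J$, $0\le j\le J$. The moduli of its coefficients add up to $(2J/\kappa)^J/J!\le b^{-J}$, where $b=\kappa/(2e)$. If a function $\mathsf g$ is analytic and bounded by one on $\{|\zeta|<x\}$, with $\kappa<x\le1$, Cauchy's formula gives
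\begin{equation}\label{eq:cauchy}
|\mathsf D\mathsf g|\le(x-\kappa)^{-J-1}.
\end{equation}
Moreover $\mathsf D[(\zeta+x_0)^{-1}]=(-1)^J\prod_j(x_0+\zeta_j)^{-1}$. Define
\[
\int g\de\nu=(-b)^J\mathsf D(g\circ\chi),\qquad t=x_0^{J/2},\qquad\eta=c_0\,t\,b^J\prod_j(x_0+\zeta_j)^{-1}.
\]
Then $\nu(\mathcal I)=0$ and $|\nu|(\mathcal I)\le1$. Since $b<x_0$, for large $J$ we have $c\,t\,b^J(x_0+\kappa)^{-J}\le\eta\le t$.

The function $\varphi\circ\chi$ has a single pole, at $-x_0$. It is simple, with residue $c_0$, and the function is bounded outside any neighborhood of it. Taylor's formula and the maximum principle give
\[
(e^{-\ii t\varphi}g)\circ\chi=-\frac{\ii t\,c_0\,g(-1)}{\zeta+x_0}+\mathsf g_1+t^2\mathsf g_2 .
\]
Here $\mathsf g_1$ is analytic and bounded by $C$ on the unit disc, and $\mathsf g_2$ is analytic and bounded by $C$ on $\{|\zeta|<x_0-\kappa\}$. The first term contributes $-\ii\eta g(-1)$. By \eqref{eq:cauchy}, the other two contribute at most $Cb^J(1-\kappa)^{-J}+Ct^2b^J(x_0-2\kappa)^{-J}$. This is $o(\eta)$ by \eqref{eq:kappa}.
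\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Apply Lemma~\ref{lem:measure} with $J=\lfloor\log T/(3C_1)\rfloor$, and put $m=\lfloor1/\eta\rfloor$ and $R=\theta^2/t$. Then $\eta\ge T^{-1/3}$, $m\le T^{1/3}$, $m\eta\to1$, and $R\ge cT^{-1/2+\omega}$ with $\omega=c_1/(3C_1)$.

Let $\Xi=\int e^{-\ii t\varphi(h)}\Lambda_h\,\nu(\mathrm dh)$. Lemma~\ref{lem:measure} with $g=1$ gives its mean. For its second moment, use Lemma~\ref{lem:second}, and then apply Lemma~\ref{lem:measure} to $\mathcal K$ in the variable $h$ and the complex conjugate statement in the variable $h'$. The result is
\begin{equation}\label{eq:Xi}
\E_\dagger\Xi=-\ii\eta+o(\eta),\qquad\E_\dagger|\Xi|^2\le C\eta^2+CT^{-2/3}\le C'\eta^2 .
\end{equation}

Fix an estimator $\tilde{\mathcal F}$, and let
\[
\epsilon^2=\sup\E\big|e^{\ii(\tilde{\mathcal F}-\mathcal F)/R}-1\big|^2,
\]
where the supremum is over all the networks $A^\circ$. We show that $\epsilon\ge c$ by changing the prior on one state $h_k$ at a time.

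Let $\nu=\nu^+-\nu^-$ be the Jordan decomposition. The measures $\pi_\pm=\nu^\pm+(1-\nu^+(\mathcal I))\delta_\dagger$ are probabilities, and $\pi_+-\pi_-=\nu$. For $0\le k\le m$, let $\E^{(k)}$ denote expectation under the following prior. The frame $(v_j,w_j)_{j\le m}$ is uniform. The states are independent of it and of each other, with $h_j\sim\pi_+$ for $j\le k$ and $h_j\sim\pi_-$ for $j>k$. Put
\[
\Upsilon_k=\E^{(k)}e^{\ii(\tilde{\mathcal F}-\mathcal F)/R},\qquad\text{so that }|\Upsilon_k-1|\le\epsilon .
\]

To compare $\Upsilon_k$ with $\Upsilon_{k-1}$, let $\mathcal O$ consist of $(v_j,w_j,h_j)_{j\ne k}$ and of the two-sided paths of $X$ along these vectors, along $e_1-e_2$, and along $e_{d_0+1},\dots,e_d$. The law of $\mathcal O$ does not depend on $h_k$. The other pairs have a $D$-dimensional orthogonal complement in $\mathrm{span}(e_3,\dots,e_{d_0})$. Let $X'$ consist of the projection of $X$ on this complement, together with the process
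\[
u^\top X_s-2a\theta\sum_{j\ne k,\ h_j\ne\dagger}\int_{-\infty}^se^{-a(s-s')}v_j^\top X_{s'}\de s',\qquad0\le s\le T .
\]
Given $\mathcal O$ and $h_k=h$, the law of $X'$ is $P_h$, and the observed path is a function of $(\mathcal O,X')$. Put
\[
\phi(\mathcal O,X')=\exp\Big(\frac{\ii}{R}\Big[\tilde{\mathcal F}-\theta^2\sum_{j\ne k}\varphi(h_j)\Big]\Big).
\]
Then $e^{\ii(\tilde{\mathcal F}-\mathcal F)/R}=\phi\,e^{-\ii t\varphi(h_k)}$, and therefore
\[
\Upsilon_k-\Upsilon_{k-1}=\E_{\mathcal O}\E_\dagger[\phi\,\Xi].
\]
The state $h_k=\dagger$ is admissible, so $\E_{\mathcal O}\E_\dagger|\phi-1|^2\le\epsilon^2$. By \eqref{eq:Xi} and the Cauchy--Schwarz inequality,
\[
|\Upsilon_k-\Upsilon_{k-1}+\ii\eta|\le C\epsilon\eta+o(\eta),
\]
uniformly in $k$. Summing over $k$ gives
\[
2\epsilon\ge|\Upsilon_m-\Upsilon_0|\ge1-C\epsilon-o(1).
\]
So $\epsilon\ge c_2>0$ for large $T$. For every $x>0$ we also have $\epsilon^2\le x^2+4\sup\PP(|\tilde{\mathcal F}-\mathcal F|\ge xR)$. Taking $x=c_2/2$ completes the proof.
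\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}

\begin{proof}
(a) Let $\gamma<2\lambda$. By Example~\ref{ex:margin}, $T_*\le\varrho T$ on the whole class for some $\varrho<1$ and all large $T$. Theorem~\ref{thm:upper} gives $\mathcal R\le C/T$. For the converse, fix $a\in(\lambda,\bar\mu)$ and compare the drifts $-aI$ and $-aI+T^{-1/2}e_1e_2^\top$. By Girsanov's theorem, the Kullback--Leibler divergence between the two stationary path laws is $1/(4a)+O(1/T)$. Le Cam's two-point bound gives $\mathcal R\ge c/T$.

Let $\gamma>2\lambda$. Choose $a\in(\lambda,\min\{\bar\mu,\gamma/2\})$, then $\gamma'\in(2a,\gamma)$, and $r>0$ with $a-3r\ge\lambda$ and $a+r\le\bar\mu$. If $\|A+aI\|\le r$, then $|\mu_i-a|\le r$ and $\|B\|\le2r$, so the network belongs to $\mathcal N_d(\lambda,\bar\mu)$. Theorem~\ref{thm:lower}, applied with $\gamma'$, gives $\mathcal R\ge c^3T^{-1+2\omega}$.

(b) Take $a=1$, $\gamma=1+\varrho>2$ and $d=\lceil\gamma T\rceil$. If $\|A+I\|\le r\le1/2$ and $\sigma=I$, then \ref{A1}--\ref{A3} hold with $L=2$, and $T_*\le d/(2(1-r))$. Since $\gamma<2\varrho$, this is at most $\varrho T$ for small $r$ and large $T$. Theorem~\ref{thm:lower} then contradicts both conclusions of Theorem~\ref{thm:upper}.
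\end{proof}

\end{document}
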